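\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{An elementary proof of the Feng-Hoppe large deviation principle for the Ewens-Pitman model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the number of blocks of an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$. We give a short proof of the Feng-Hoppe large deviation principle for $K_n/n$. Up to an explicit exponential and a polynomial factor, the moment-generating function of $K_n$ at a positive argument is the probability that a random walk visits $n$, and an induction on $n$ bounds this probability away from zero. The proof covers all these values of $\alpha$ and $\theta$ at once, and it needs only the binomial series and the G\"artner-Ellis theorem. The same representation yields the concentration inequality of Bercu and Favaro for the event $\{K_n\geq nx\}$, except when $\theta<0$ and $nx\leq1$. In that degenerate case we show that their constant can fail, and we correct it.
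\end{abstract}

\section{Introduction}

The Ewens-Pitman model \cite{Pit95} is a two-parameter family of laws for a random partition of $\{1,\ldots,n\}$, whose boundary case $\alpha=0$ is the sampling formula of Ewens \cite{Ewe72}. Throughout the paper, $\alpha\in(0,1)$, $\theta>-\alpha$ and $\theta_\alpha=\theta/\alpha$. Write $K_{r,n}$ for the number of blocks of size $r$, and $K_n=K_{1,n}+\cdots+K_{n,n}$ for the number of blocks. With $(a)^{(m)}=a(a+1)\cdots(a+m-1)$ and $(a)^{(0)}=1$, set
\begin{equation}\label{DEFP}
p_j=\frac{\alpha(1-\alpha)^{(j-1)}}{j!}=\frac{\alpha}{j}\prod_{i=1}^{j-1}\Big(1-\frac{\alpha}{i}\Big),\qquad j\geq1.
\end{equation}
For nonnegative integers $k_1,\ldots,k_n$ with $\sum_j jk_j=n$ and $\sum_j k_j=k$, the model is defined by
\begin{equation}\label{EPSM}
\dP_{\alpha,\theta}(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)
=\frac{n!\,(\theta_\alpha+1)^{(k-1)}}{\alpha\,(\theta+1)^{(n-1)}}\prod_{j=1}^n\frac{p_j^{k_j}}{k_j!}.
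\end{equation}
Here a factor $\theta$ has been cancelled from the customary ratio $(\theta_\alpha)^{(k)}/(\theta)^{(n)}$, so that \eqref{EPSM} also makes sense for $\theta=0$. A general account of the model is given in \cite{Pit06}.

\subsection{Background}

The typical size of $K_n$ is of order $n^\alpha$, and values of order $n$ are exponentially unlikely. Feng and Hoppe \cite{FH98} determined the exponential rate.

\begin{thm}[Feng-Hoppe large deviation principle]\label{T-LDP}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$, and define
\[
L_\alpha(t)=\begin{cases}-\log\big(1-(1-e^{-t})^{1/\alpha}\big)&\text{if } t>0,\\ 0&\text{if } t\leq0.\end{cases}
\]
Then the laws of $K_n/n$ under $\dP_{\alpha,\theta}$ obey the large deviation principle on $\dR$, with speed $n$ and good rate function $I_\alpha(x)=\sup_{t\in\dR}\{xt-L_\alpha(t)\}$.
\end{thm}

Let $m_n(t)=\dE_{\alpha,\theta}[e^{tK_n}]$. In view of the G\"artner-Ellis theorem, the task is to prove that
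\begin{equation}\label{LIM}
\lim_{n\to\infty}\frac1n\log m_n(t)=L_\alpha(t),\qquad t\in\dR.
\end{equation}
Feng and Hoppe expand $m_n(t)$ as an infinite series when $\theta=0$. They analyze the series for rational $\alpha$, and reach irrational $\alpha$ by approximation.

Bercu and Favaro \cite{BF25} found a shorter route from the same series, which they rederive by solving a partial differential equation. They turn the series into an integral of the Mittag-Leffler function, insert the integral representation of that function from \cite{GLL02}, and estimate the remainder. A change of measure and inequalities for the Gamma function then handle $\theta>0$ and $\theta<0$. More recently, Peng and Zhou \cite{PZ25} obtained precise tail asymptotics for $K_n$ by applying the method of steepest descent to a contour integral for its distribution.

\subsection{Our contribution}

We derive \eqref{LIM} directly from \eqref{EPSM}. The numbers $p_j$ are the step probabilities of a random walk. For $t>0$, the tilted numbers $e^tp_je^{-jL_\alpha(t)}$ again sum to one, which explains the formula for $L_\alpha$. Up to a polynomial factor, $m_n(t)e^{-nL_\alpha(t)}$ is the probability that the tilted walk visits $n$. This probability is at most one, and it stays away from zero because $(p_j)$ is decreasing. The proof of Theorem \ref{T-LDP} thus requires no series expansion of $m_n(t)$, no special function, no integral representation, and no distinction of cases in $\alpha$ or $\theta$.

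Both ingredients are classical, and we prove what we use. The random walk formula of Lemma \ref{L-RW} is an instance of Kolchin's representation of Gibbs partitions \cite[Chapter 1]{Pit06}. It is also the starting point of Peng and Zhou \cite[Lemma 2.1]{PZ25}, whose work is the closest to ours. The tilting in Lemma \ref{L-Z} is a standard device of renewal theory \cite[Chapter XI]{Fel71}, and it is the usual way to compute the free energy of the homogeneous pinning model \cite{Gia07}; see \cite{GW94,Zam19} for large deviations of general renewal processes. Our contribution is the observation that these two ingredients replace all the asymptotic analysis in the earlier proofs.

The random walk also gives the concentration inequality of \cite[Theorem 1.2]{BF25}.

\begin{thm}\label{T-CI}
Let $\alpha\in(0,1)$, $\theta>-\alpha$, $n\geq1$ and $x\in(0,1)$, and put
\[
c_n(\alpha,\theta)=\frac{\Gamma(n)\Gamma(\theta+1)}{\Gamma(\theta_\alpha+1)\Gamma(n+\theta)},
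\qquad
P_n(\alpha,\theta)=\begin{cases}(\lfloor\theta_\alpha\rfloor+n)^{\theta_\alpha}&\text{if }\theta>0,\\ 1&\text{if }\theta\leq0.\end{cases}
\]
If $\theta\geq0$ or $nx>1$, then
\begin{equation}\label{CI}
\dP_{\alpha,\theta}(K_n\geq nx)\leq\frac{P_n(\alpha,\theta)\,c_n(\alpha,\theta)}{\alpha}\,e^{-nI_\alpha(x)}.
\end{equation}
If $\theta<0$ and $nx\leq1$, then \eqref{CI} holds with $\Gamma(\theta_\alpha+1)$ in place of $P_n(\alpha,\theta)$.
\end{thm}

In \cite{BF25}, inequality \eqref{CI} is stated without this exception, but some correction is necessary. Indeed, fix $\alpha$, $n$ and $x$ with $nx\leq1$. The left-hand side of \eqref{CI} equals one because $K_n\geq1$. The right-hand side tends to zero as $\theta\downarrow-\alpha$, because $\Gamma(\theta_\alpha+1)\to\infty$. The exception therefore concerns only an event of probability one.

\subsection{Organization of the paper}

Section \ref{S-MGF} contains the two lemmas that control $m_n(t)$. Theorem \ref{T-LDP} is deduced in Section \ref{S-LDP}, and Theorem \ref{T-CI} in Section \ref{S-CI}. Section \ref{S-END} explains how the argument applies to $K_{r,n}$.

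\section{On the moment-generating function of $K_n$}\label{S-MGF}

\subsection{A random walk representation}

By \eqref{DEFP}, the sequence $(p_j)$ is positive and decreasing, and the binomial series reads
\begin{equation}\label{GF}
\sum_{j=1}^\infty p_jz^j=1-(1-z)^\alpha,\qquad 0\leq z<1.
\end{equation}
Letting $z\uparrow1$ shows that $(p_j)$ is a probability distribution, known as the Sibuya distribution. Let $X_1,X_2,\ldots$ be independent with $\dP(X_i=j)=p_j$, and set $S_0=0$ and $S_k=X_1+\cdots+X_k$.

\begin{lem}\label{L-RW}
For $1\leq k\leq n$, we have $\dP_{\alpha,\theta}(K_n=k)=w_{n,k}\,\dP(S_k=n)$, where
\begin{equation}\label{DEFW}
w_{n,k}=\frac{n!\,(\theta_\alpha+1)^{(k-1)}}{\alpha\,k!\,(\theta+1)^{(n-1)}}
=\frac{n}{\alpha k}\prod_{i=1}^{k-1}\Big(1+\frac{\theta_\alpha}{i}\Big)\prod_{i=1}^{n-1}\Big(1+\frac{\theta}{i}\Big)^{-1}.
\end{equation}
\end{lem}

\begin{proof}
The right-hand side of \eqref{EPSM} is $w_{n,k}$ times $k!\prod_jp_j^{k_j}/k_j!$. The latter is the multinomial probability that each value $j$ occurs exactly $k_j$ times among $X_1,\ldots,X_k$. Now sum over all $(k_1,\ldots,k_n)$ with $\sum_jk_j=k$ and $\sum_jjk_j=n$.
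\end{proof}

The weights $w_{n,k}$ are of polynomial size. Indeed, for fixed $a>-1$ we have $|\log(1+a/i)|=O(1/i)$, and hence
\begin{equation}\label{HARM}
\sum_{i=1}^{n-1}\Big|\log\Big(1+\frac ai\Big)\Big|=O(\log n).
\end{equation}
Taking $a=\theta_\alpha$ and $a=\theta$, we find a constant $C=C(\alpha,\theta)$ such that
\begin{equation}\label{POLY}
n^{-C}\leq w_{n,k}\leq n^C\qquad\text{for all } n\geq2 \text{ and } 1\leq k\leq n.
\end{equation}

\subsection{A two-sided bound}

For $t>0$, let $d=e^{-L_\alpha(t)}=1-(1-e^{-t})^{1/\alpha}\in(0,1)$ and $q_j=e^tp_jd^{\,j}$. By \eqref{GF},
\begin{equation}\label{TILT}
\sum_{j=1}^\infty q_j=e^t\big(1-(1-d)^\alpha\big)=1.
\end{equation}
The quantity $u_n$ in the next lemma is the probability that a walk with step distribution $(q_j)$ visits $n$.

\begin{lem}\label{L-Z}
For all $t>0$ and $n\geq1$, the number $u_n=d^{\,n}\sum_{k=1}^ne^{tk}\,\dP(S_k=n)$ lies in $[1-d,1]$.
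\end{lem}

\begin{proof}
The term $k=1$ of $u_n$ equals $q_n$. Conditioning on $X_1=j$ in the other terms gives
\begin{equation}\label{REN}
u_n=\sum_{j=1}^{n-1}q_ju_{n-j}+q_n.
\end{equation}
Since $(p_j)$ is decreasing, we have $q_{j+1}\leq d\,q_j$, so that
\begin{equation}\label{TAIL}
(1-d)\sum_{j\geq n}q_j\leq q_n\leq\sum_{j\geq n}q_j.
\end{equation}
Suppose that $u_1,\ldots,u_{n-1}$ lie in $[1-d,1]$, which is an empty assumption for $n=1$. Then \eqref{REN} and \eqref{TAIL} place $u_n$ between $(1-d)\sum_{j\geq1}q_j=1-d$ and $\sum_{j\geq1}q_j=1$. The lemma follows by induction.
\end{proof}

\section{A short proof of Theorem \ref{T-LDP}}\label{S-LDP}

Let $n\geq2$. By Lemma \ref{L-RW}, $m_n(t)=\sum_{k=1}^nw_{n,k}\,e^{tk}\,\dP(S_k=n)$. If $t>0$, then \eqref{POLY} and Lemma \ref{L-Z} give
\[
(1-d)\,n^{-C}e^{nL_\alpha(t)}\leq m_n(t)\leq n^Ce^{nL_\alpha(t)}.
\]
If $t\leq0$, then $e^{tK_n}\leq1$, and keeping only the term $k=1$ for the lower bound gives
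\[
n^{-C}e^tp_n\leq m_n(t)\leq1,
\]
where $\log p_n=O(\log n)$ by \eqref{DEFP} and \eqref{HARM} with $a=-\alpha$. This proves \eqref{LIM} for every $t\in\dR$.

We conclude with the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ98} in the following form. If $Y_n$ are real random variables and $n^{-1}\log\dE[e^{tY_n}]\to L(t)$ for all $t\in\dR$, where $L$ is finite and differentiable on $\dR$, then $(Y_n/n)$ obeys the large deviation principle with speed $n$ and good rate function $x\mapsto\sup_t\{xt-L(t)\}$. The function $L_\alpha$ is finite, and it is smooth away from the origin. It is also differentiable at the origin, since $L_\alpha(t)\sim t^{1/\alpha}=o(t)$ as $t\downarrow0$. Theorem \ref{T-LDP} follows. \qed

\section{Proof of Theorem \ref{T-CI}}\label{S-CI}

To obtain the stated constant, we absorb the factor $n/(\alpha k)$ of \eqref{DEFW} into the walk. From $p_1=\alpha$ and $(j+1)p_{j+1}=jp_j-\alpha p_j$, induction gives $jp_j=\alpha\,\dP(X_1\geq j)$. By the symmetry of $X_1,\ldots,X_k$,
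\begin{align*}
\frac{n}{\alpha k}\,\dP(S_k=n)=\frac1\alpha\,\dE\big[X_k\mathbf 1_{\{S_k=n\}}\big]
&=\sum_{j=1}^n\dP(X_k\geq j)\,\dP(S_{k-1}=n-j)\\
&=\dP(S_{k-1}<n\leq S_k).
\end{align*}
Put $g_k=\Gamma(k+\theta_\alpha)/\Gamma(k)$, so that $w_{n,k}=c_n(\alpha,\theta)\,g_k\,n/(\alpha k)$. Lemma \ref{L-RW} becomes
\begin{equation}\label{FP}
\dP_{\alpha,\theta}(K_n=k)=c_n(\alpha,\theta)\,g_k\,\dP(S_{k-1}<n\leq S_k).
\end{equation}
For $\theta=0$, this says that $K_n$ has the law of the first passage time of the walk to $[n,\infty)$. We do not claim this identity as new; see \cite{You05} for constructions of random partitions from discrete renewal processes.

Let $\ell=\lceil nx\rceil\in\{1,\ldots,n\}$. For $k\geq\ell$, the events $\{S_{k-1}<n\leq S_k\}$ are disjoint and contained in $\{S_{\ell-1}\leq n-1\}$. Hence \eqref{FP} yields
\begin{equation}\label{SUM}
\dP_{\alpha,\theta}(K_n\geq nx)\leq c_n(\alpha,\theta)\,\Big(\max_{\ell\leq k\leq n}g_k\Big)\,\dP(S_{\ell-1}\leq n-1).
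\end{equation}
For $t>0$, identity \eqref{TILT} shows that $\dE[d^{X_1}]=e^{-t}$ and $\alpha e^td=q_1\leq1$. Markov's inequality applied to $d^{S_{\ell-1}}$ then gives
\[
\dP(S_{\ell-1}\leq n-1)\leq d^{\,1-n}e^{-t(\ell-1)}\leq\frac1\alpha\,e^{-n(xt-L_\alpha(t))}.
\]
The function $xt-L_\alpha(t)$ is nonpositive for $t\leq0$ and tends to zero as $t\downarrow0$, so its supremum over $t>0$ is $I_\alpha(x)$. The last factor in \eqref{SUM} is therefore at most $\alpha^{-1}e^{-nI_\alpha(x)}$.

It remains to bound $g_k$ for $\ell\leq k\leq n$. If $\theta=0$, then $g_k=1$. If $\theta>0$, write $\theta_\alpha=b+s$ with $b=\lfloor\theta_\alpha\rfloor$. As in \cite{BF25}, we use Wendel's inequality $\Gamma(y+s)\leq\Gamma(y)^{1-s}\Gamma(y+1)^s=y^s\Gamma(y)$ for $y>0$, which is the log-convexity of $\Gamma$. It gives
\[
g_k\leq(k+b)^s\,(k)^{(b)}\leq(n+b)^{\theta_\alpha}=P_n(\alpha,\theta).
\]
If $\theta<0$, then $g_{k+1}/g_k=1+\theta_\alpha/k<1$, so $g_k\leq g_1=\Gamma(\theta_\alpha+1)$. If moreover $nx>1$, then $\ell\geq2$ and $g_k\leq g_2=\Gamma(\theta_\alpha+2)\leq1$, since $\Gamma$ is convex and $\Gamma(1)=\Gamma(2)=1$. Inserting these bounds in \eqref{SUM} proves Theorem \ref{T-CI}. \qed

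\section{Concluding remarks}\label{S-END}

The parameter $\theta$ enters the proof only through the polynomial weights $w_{n,k}$, which is why it is absent from the rate function. Our bounds do not recover the exact expansion of $m_n(t)$ for $\theta=0$ in \cite{BF25} or the precise asymptotics in \cite{PZ25}. Neither is needed for the two theorems.

Bercu and Favaro \cite{BF25} ask for an alternative proof of the large deviation principle for $K_{r,n}$, due to Favaro and Feng \cite{FF15}, and for a corresponding concentration inequality. A different choice of $(q_j)$ provides both. Fix $r\geq1$. For $t>0$, let $\delta=\delta_r(t)$ be the unique solution in $(0,1)$ of
\[
e^t-1=\frac{(1-\delta)^\alpha}{p_r\,\delta^r},
\]
and put $q_j=e^{t\mathbf 1_{\{j=r\}}}p_j\delta^j$. Then $\sum_jq_j=1$ by \eqref{GF}, and \eqref{TAIL} holds with $e^{-t}(1-\delta)$ in place of $1-d$. Let $N_k$ count the indices $i\leq k$ with $X_i=r$. The numbers $u_n=\delta^n\sum_{k=1}^n\dE[e^{tN_k}\mathbf 1_{\{S_k=n\}}]$ satisfy \eqref{REN}, so they lie in $[e^{-t}(1-\delta),1]$ by the same induction. The proof of Lemma \ref{L-RW} shows that $\dE_{\alpha,\theta}[e^{tK_{r,n}}]=\sum_kw_{n,k}\,\dE[e^{tN_k}\mathbf 1_{\{S_k=n\}}]$. Consequently, for $n>r$,
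\[
e^{-t}(1-\delta)\,n^{-C}\leq\delta^n\,\dE_{\alpha,\theta}[e^{tK_{r,n}}]\leq\max_{1\leq k\leq n}w_{n,k}.
\]
For $t\leq0$ and $n>r$, the expectation lies between $\dP_{\alpha,\theta}(K_n=1)$ and $1$. Thus $n^{-1}\log\dE_{\alpha,\theta}[e^{tK_{r,n}}]$ converges to $L_{\alpha,r}(t)$, equal to $-\log\delta_r(t)$ for $t>0$ and to zero otherwise. This limit is differentiable on $(0,\infty)$ by the inverse function theorem, and at the origin because $1-\delta_r(t)\leq(e^t-1)^{1/\alpha}=o(t)$. The G\"artner-Ellis theorem gives the large deviation principle for $K_{r,n}/n$ with rate function $I_{\alpha,r}(x)=\sup_t\{xt-L_{\alpha,r}(t)\}$. Finally, Markov's inequality gives, for $x>0$ and $n>r$,
\[
\dP_{\alpha,\theta}(K_{r,n}\geq nx)\leq\Big(\max_{1\leq k\leq n}w_{n,k}\Big)\,e^{-nI_{\alpha,r}(x)}.
\]
We have not tried to optimize this polynomial prefactor.

\begin{thebibliography}{99}

\bibitem{BF25}
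Bercu, B. and Favaro, S. (2025). A new look on large deviations and concentration inequalities for the Ewens-Pitman model. Preprint arXiv:2503.06783, version of March 2025.

\bibitem{DZ98}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem{Ewe72}
Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. \emph{Theoretical Population Biology} \textbf{3}, 87--112.

\bibitem{FF15}
Favaro, S. and Feng, S. (2015). Large deviation principles for the Ewens-Pitman sampling model. \emph{Electronic Journal of Probability} \textbf{20}, no.~40.

\bibitem{Fel71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

\bibitem{FH98}
Feng, S. and Hoppe, F. M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. \emph{The Annals of Applied Probability} \textbf{8}, 975--994.

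\bibitem{Gia07}
Giacomin, G. (2007). \emph{Random Polymer Models}. Imperial College Press, London.

\bibitem{GW94}
Glynn, P. W. and Whitt, W. (1994). Large deviations behavior of counting processes and their inverses. \emph{Queueing Systems} \textbf{17}, 107--128.

\bibitem{GLL02}
Gorenflo, R., Loutchko, J. and Luchko, Y. (2002). Computation of the Mittag-Leffler function $E_{\alpha,\beta}(z)$ and its derivative. \emph{Fractional Calculus and Applied Analysis} \textbf{5}, 491--518.

\bibitem{PZ25}
Peng, Z. and Zhou, Y. (2025). Precise deviations for the Ewens-Pitman model. Preprint arXiv:2512.12323.

\bibitem{Pit95}
Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probability Theory and Related Fields} \textbf{102}, 145--158.

\bibitem{Pit06}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics \textbf{1875}. Springer, Berlin.

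\bibitem{You05}
Young, J. E. (2005). Binary sequential representations of random partitions. \emph{Bernoulli} \textbf{11}, 847--861.

\bibitem{Zam19}
Zamparo, M. (2019). Large deviations in discrete-time renewal theory. arXiv:1903.03527.

\end{thebibliography}

\end{document}
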